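# A sharp square-root barrier for the joint backward error of solution and residual in indefinite least squares with equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solver for the equality constrained indefinite least squares problem usually delivers a residual along with the solution. We ask how close a single problem can be for which both computed vectors are exact. In binary arithmetic with unit roundoff $u$ and in fixed dimensions, the optimal worst-case distance has order $\sqrt u$, provided the signature is indefinite and the constraints do not determine the solution. The lower bound holds for every algorithm with floating point output. It contradicts the strict backward stability asserted for this pair by Mastronardi and Van Dooren, while leaving the backward stability of the solution alone intact. We prove two matching upper bounds. A diagonal scaling within $O(\sqrt u)$ of the identity makes the solution, residual and Lagrange multipliers exactly representable. A shifted antitriangular method reaches normwise backward error $O(\sqrt u)$ for the pair in working precision, whenever its factorization does not break down.

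*Keywords:* indefinite least squares; augmented system; structured backward error; mixed stability; lower bounds.

## 1. Introduction

Let $m=p+q$, $\Sigma=\mathrm{diag}\{I_p,-I_q\}$, $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{\ell\times n}$. The indefinite least squares problem with equality constraints (ILSE) is

$$\min_x\,(b-Ax)^T\Sigma(b-Ax)\quad\text{subject to } Bx=d. \tag{1.1}$$

We call it *admissible* if $B$ has rank $\ell$ and $A^T\Sigma A$ is positive definite on $\ker B$. In that case (Bojanczyk *et al.*, 2003) the minimizer $x$, the signed residual $s=\Sigma(b-Ax)$ and the multiplier $\lambda$ are determined by the nonsingular system

$$My:=\begin{bmatrix}0&0&B\\0&\Sigma&A\\B^T&A^T&0\end{bmatrix}\begin{bmatrix}\lambda\\s\\x\end{bmatrix}=\begin{bmatrix}d\\b\\0\end{bmatrix}=:f. \tag{1.2}$$

Backward stable methods for $x$ were given by Chandrasekaran *et al.* (1998) without constraints and by Bojanczyk *et al.* (2003) with constraints. Diao & Zhou (2018) estimate the backward error of a given approximation to $x$. Mastronardi & Van Dooren (2015, Section 4) state a stronger property for their antitriangular method: the computed *pair* $(\hat x,\hat s)$ is exact for one problem within $O(u)$ of the given one, with $\Sigma$ unchanged. They exclude $\hat\lambda$ from this statement. Including it would give strong stability for (1.2) in the sense of Bunch (1987).

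When all symmetric perturbations are allowed, stability implies strong stability (Bunch *et al.*, 1989). For block structures, Sun (1999) and Li & Liu (2004) derive formulas for the structured backward error of a given vector. The latter treat augmented least squares systems with an identity block, and observe that this error can be much larger than the unstructured one. Such results assess a particular output and leave open whether another floating point output would do better. We know of no earlier lower bound for (1.2) that covers all outputs.

We prove three results, using the terminology of Section 2.

1. If $q\ge1$ and $p\ge n-\ell\ge1$, there is an admissible problem with floating point data on which every floating point pair has backward error at least $\sqrt u/64$. More generally, for $u\le\varepsilon\le\sqrt u/64$, a mixed forward–backward error $\varepsilon$ forces a backward error of at least $u/(1600\varepsilon)$ on some problem (Corollary 3.2).
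2. If $52m^{5/2}\sqrt u\le1/4$, every admissible problem has a diagonal scaling within $O(m^{5/2}\sqrt u)$ of the identity for which all of $(\lambda,s,x)$ is a floating point vector (Theorem 4.1). This is an existence result.
3. Barring breakdown of its factorization, the antitriangular method with a shift of size $\theta_0$, where $u\ll\theta_0\ll1$, gives a pair with mixed error $O(\theta_0)$ and backward error $O(\theta_0+u/\theta_0)$ (Theorem 5.1). It thus attains the trade-off in the first result.

The analysis of Mastronardi and Van Dooren should therefore be read as a mixed stability result for the pair. The congruence that restores $\Sigma$ in their argument also moves the residual by a relative amount $O(u)$. Our lower bound shows that this displacement cannot always be transferred to the data at a comparable cost.

Section 2 fixes notation and records some scaling identities. Sections 3, 4 and 5 prove the three results in turn. Section 6 gives a double precision example and is followed by the conclusions. Two lemmas are proved in the appendix.

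## 2. Background

### 2.1 *Definitions and notation*

Throughout, $k:=n-\ell\ge1$, and $\ell=0$ is allowed. Admissibility implies $p\ge k$. Norms are Euclidean or spectral unless marked otherwise, and $e_i$ is the $i$th unit vector. Constants in $O(\cdot)$ depend only on the dimensions.

The unit roundoff $u\le2^{-12}$ is a power of two, and

$$\mathbb F=\{j2^e:\ j,e\in\mathbb Z,\ |j|<1/u\}.$$

Rounding to $\mathbb F$ has relative error at most $u$. Moreover,

$$z\in\mathbb F,\quad |z|\ge2^e\quad\Longrightarrow\quad z\in 2u\,2^e\,\mathbb Z. \tag{2.1}$$

A problem with the same $\Sigma$ is *$\eta$-close* to $(A,B,b,d)$ if

$$\|\Delta A\|\le\eta\|A\|,\quad\|\Delta B\|\le\eta\|B\|,\quad\|\Delta b\|\le\eta\|b\|,\quad\|\Delta d\|\le\eta\|d\|.$$

The perturbed data may be arbitrary real numbers. We write $\Delta M$ and $\Delta f$ for the induced changes in (1.2). Thus $\Delta M$ always has zero diagonal blocks, and $\|\Delta M\|=\|[\Delta B^T,\Delta A^T]\|$.

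A pair is *$\eta$-exact* if it consists of the solution and signed residual of an admissible $\eta$-close problem. Its *backward error* is the infimum of such $\eta$. A pair $(\hat x,\hat s)$ is *$\varepsilon$-mixed* if $\|\hat x-x\|\le\varepsilon\|x\|$ and $\|\hat s-s\|\le\varepsilon\|s\|$ for some $\varepsilon$-exact pair $(x,s)$.

Every solution of a system of the form (1.2), admissible or not, satisfies $s^TAx=-\lambda^TBx=-\lambda^Td$. Hence

$$s^T\Sigma s=s^Tb+\lambda^Td. \tag{2.2}$$

This identity does not involve $A$ or $B$, so perturbing the matrices cannot repair a violation of it. For $s\ne0$ we measure the cancellation on its left-hand side by

$$\chi(s):=|s^T\Sigma s|/\|s\|^2\in[0,1].$$

### 2.2 *Scaling the problem*

The following two facts are verified by substitution.

**(S1)** Let $(A,B,b,d)$ be admissible with solution $(\lambda,s,x)$, and let $D_x,D_\lambda$ be nonsingular. Then $(AD_x^{-1},\,D_\lambda^{-T}BD_x^{-1},\,b,\,D_\lambda^{-T}d)$ is admissible with solution $(D_\lambda\lambda,\,s,\,D_xx)$.

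**(S2)** Let $F=T^T\Sigma T$ with $T$ nonsingular. Then $(\lambda,w,x)$ solves (1.2) with $F$ in place of $\Sigma$ if and only if $(\lambda,Tw,x)$ solves (1.2) for the data $(T^{-T}A,\,B,\,T^{-T}b,\,d)$. These data are admissible if and only if $B$ has rank $\ell$ and $A^TF^{-1}A$ is positive definite on $\ker B$.

By (S1), rounding $x$ and $\lambda$ costs only a backward error $O(u)$. The difficulty lies in $s$.

## 3. A lower bound for all algorithms

Assume $q\ge1$ and $p\ge k$. Let $\gamma$ be a power of two with $8u\le\gamma\le1/4$, and put

$$a=1-\gamma,\qquad h=u/\gamma,\qquad\beta=1+h/2.$$

Define the problem $\mathcal P_\gamma$ by

$$A=[\,e_1+ae_m,\ e_2,\dots,e_k,\ 0_{m\times\ell}\,],\quad B=[\,0,\ I_\ell\,],\quad b=\beta(e_1-e_m),\quad d=0. \tag{3.1}$$

All entries belong to $\mathbb F$, and the problem is admissible because $1-a^2>0$.

After a symmetric permutation, $M$ is a direct sum $M_0\oplus M_1$. The block $M_0$ acts on $(s_1,s_m,x_1)$, with

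$$M_0=\begin{bmatrix}1&0&1\\0&-1&a\\1&a&0\end{bmatrix},\qquad M_0^{-1}=\frac1{\gamma(2-\gamma)}\begin{bmatrix}-a^2&a&1\\a&-1&-a\\1&-a&-1\end{bmatrix}.$$

The matrix $M_1$ is a direct sum of blocks $[\pm1]$, $\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, and the corresponding part of $f$ is zero. Consequently

$$\|M\|\le3,\qquad\|M^{-1}\|\le2/\gamma,\qquad\|M_1^{-1}\|\le2. \tag{3.2}$$

The nonzero components of the solution $y^*$ are

$$s_1^*=-a\beta/\gamma,\qquad s_m^*=x_1^*=\beta/\gamma,$$

and $\|y^*\|\le2/\gamma$. Observe that $s_1^*+s_m^*=\beta$ lies midway between two multiples of $h$. By (2.1), floating point numbers as large as $s_1^*$ and $s_m^*$ are multiples of $h$.

**THEOREM 3.1** Consider $\mathcal P_\gamma$, and let $0\le\mu\le\gamma/32$ and $0\le\varphi\le1/32$. Suppose that $\hat s\in\mathbb F^m$ has the following two properties.

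(a) $\|\hat s-s\|\le\mu\|s\|$, where $y=(\lambda,s,x)$ solves $(M+\Delta M)y=f+\Delta f$ with $\|\Delta M\|\le\mu$ and $\|\Delta f\|\le\varphi$.

(b) For some real $\lambda',x'$, the vector $y'=(\lambda',\hat s,x')$ solves $(M+\Delta M')y'=f+\Delta f'$ with $\|\Delta M'\|\le1/2$ and $\|\Delta f'\|\le\varphi$.

Then

$$u\le5\gamma\varphi+140\mu^2. \tag{3.3}$$

The perturbed problems need not be admissible.

*Proof.* We first locate $\hat s$ using (a). Since $y-y^*=M^{-1}(\Delta f-\Delta My)$, (3.2) gives

$$\|y-y^*\|\le\frac2\gamma(\varphi+\mu\|y\|)\le\frac1{16\gamma}+\frac{\|y\|}{16}.$$

Hence $\|y\|\le2.2/\gamma$ and $\|y-y^*\|\le0.2/\gamma$. Since $\mu\le1/128$, we also have $\|\hat s-s\|\le2.2\mu/\gamma\le0.02/\gamma$. Therefore

$$\hat s_m\ge0.78/\gamma,\qquad-\hat s_1\ge0.53/\gamma,\qquad\|\hat s\|\le2.22/\gamma. \tag{3.4}$$

Both $|\hat s_1|$ and $|\hat s_m|$ exceed $1/(2\gamma)$, so they are multiples of $h$ by (2.1). As $1\in h\mathbb Z$,

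$$|\hat s_1+\hat s_m-\beta|\ge h/2. \tag{3.5}$$

By (3.2), the part of $y$ belonging to $M_1$ has norm at most $2(\varphi+\mu\|y\|)\le2\varphi+4.4\mu/\gamma$. Adding the bound on $\|\hat s-s\|$, we obtain

$$\sum_{1<i<m}\hat s_i^2\le(2\varphi+6.6\mu/\gamma)^2\le8\varphi^2+88\mu^2/\gamma^2. \tag{3.6}$$

Now use (b). The last $\ell$ equations of that system give $\|\lambda'\|\le\frac12\|(\lambda',\hat s)\|$. Thus

$$\|(\lambda',\hat s)\|\le\tfrac2{\sqrt3}\|\hat s\|\le2.6/\gamma.$$

Identity (2.2) for the same system reads

$$(\hat s_1-\hat s_m)(\hat s_1+\hat s_m-\beta)=\hat s^T\Delta b'+\lambda'^T\Delta d'-\sum_{1<i<m}\Sigma_{ii}\hat s_i^2.$$

Taking absolute values and using (3.4)–(3.6) yields

$$\frac{1.3}\gamma\cdot\frac u{2\gamma}\le\frac{2.6\varphi}\gamma+8\varphi^2+\frac{88\mu^2}{\gamma^2}.$$

Multiply by $\gamma^2$ and use $8\gamma\varphi\le1/16$. This gives $0.65u\le2.67\gamma\varphi+88\mu^2$, which implies (3.3). □

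**COROLLARY 3.2** Let $q\ge1$ and $p\ge n-\ell\ge1$.

(i) For each $\varepsilon\in[u,\sqrt u/64]$ there is an admissible problem with data in $\mathbb F$ on which no $\varepsilon$-mixed pair with $\hat s\in\mathbb F^m$ is $u/(1600\varepsilon)$-exact.

(ii) There is an admissible problem with data in $\mathbb F$ and $\|M\|\|M^{-1}\|\le6/\sqrt u$ on which every pair with $\hat s\in\mathbb F^m$ has backward error at least $\sqrt u/64$.

*Proof.* Take $\mathcal P_\gamma$ with $64\varepsilon\le\gamma<128\varepsilon$. A problem that is $\eta$-close to it has $\|\Delta M\|\le2\eta$ and $\|\Delta f\|\le2\eta$. Put $\mu=2\varepsilon$ and $\varphi=u/(800\varepsilon)$, so that $\mu\le\gamma/32$ and $\mu\le\varphi\le1/32$. A pair violating (i) would satisfy (a) and (b). But

$$5\gamma\varphi+140\mu^2<0.8u+0.14u<u,$$

contradicting (3.3).

For (ii), choose $\varepsilon=\sqrt u/64$. An $\varepsilon$-exact pair is $\varepsilon$-mixed, and $\varepsilon<u/(1600\varepsilon)$, so (i) excludes it. The condition number bound follows from (3.2) and $\gamma\ge\sqrt u$. □

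Only the format of $\hat s$ was used. The bound therefore applies even to an algorithm that computes in exact arithmetic and returns $x$ and $\lambda$ as real vectors.

## 4. Attaining the bound by diagonal scaling

The lower bound permits dense normwise perturbations. Its order in $u$ is attained within the much smaller class of diagonal scalings, which preserve zeros and change each entry by a small relative amount.

**THEOREM 4.1** Let $(A,B,b,d)$ be admissible, and suppose that $\tau:=52m^{5/2}\sqrt u\le1/4$. There are positive diagonal matrices $R,D_x,D_\lambda$ with

$$\|R-I\|\le\tau,\qquad\|D_x-I\|\le u,\qquad\|D_\lambda-I\|\le u,$$

such that $(RAD_x^{-1},\,D_\lambda^{-1}BD_x^{-1},\,Rb,\,D_\lambda^{-1}d)$ is admissible and every component of its solution $(\lambda,s,x)$ lies in $\mathbb F$.

The proof studies the map from row weights to the logarithms of the residual components. Up to a diagonal factor, its Jacobian is its own inverse. An upper bound on the Jacobian therefore also bounds its inverse.

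*Proof.* For $t\in[0,\tau]^m$ put $E=\Sigma-\mathrm{diag}(t)$ and $R(t)=|E|^{-1/2}$. Then $3/4\le|E_{ii}|\le5/4$ and $\|R(t)-I\|\le\tau$. Let $M(t)$ be $M$ with $E$ in place of $\Sigma$.

The matrix $E^{-1}-\Sigma$ is positive semidefinite. By (S2), the problem $(R(t)A,B,R(t)b,d)$ is therefore admissible and $M(t)$ is nonsingular. Its signed residual is $s(t)=|E|^{1/2}w(t)$, where $w(t)$ is the middle block of $M(t)^{-1}f$. It suffices to find $t$ with $s(t)\in\mathbb F^m$, since (S1) then rounds $x$ and $\lambda$.

*A box without zeros.* By Cramer's rule, $w_i=\pi_i/\pi_0$, where $\pi_0=\det M(t)$ and each polynomial $\pi_i$ is affine in each variable separately. Let $\mathcal I$ be the set of $i\in\{1,\dots,m\}$ with $\pi_i\not\equiv0$. The other components of $s(t)$ vanish identically, so we may assume $\mathcal I\ne\emptyset$.

Put $\delta=4\sqrt{mu}$ and $L=9m^2\delta$, so that $L+4\delta\le\tau$. Apply Lemma A.1 to the cube $[2\delta,2\delta+L]^m$ with $\rho=2\delta$. The exceptional sets of the $\pi_i$, $i\in\mathcal I$, together occupy a fraction at most $8m^2\delta/L<1$ of this cube. Hence there is a box

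$$t^0+[-2\delta,2\delta]^m\subset[0,\tau]^m$$

on which none of these polynomials vanishes. Nor does $\pi_0$ vanish there.

An affine function $\psi$ without zeros on $[-\delta,\delta]$ satisfies $|\psi'(0)/\psi(0)|\le1/\delta$. Applying this to $\pi_i$ and $\pi_0$ in each variable gives

$$\left|\frac{\partial\log|w_i|}{\partial t_j}\right|\le\frac2\delta\quad\text{on }\mathcal K:=t^0+[-\delta,\delta]^m,\qquad i\in\mathcal I. \tag{4.1}$$

*The Jacobian.* Let the middle block column of $M(t)^{-1}$ have blocks $Z_\lambda,Z,Z_x$. Then $Z$ is symmetric and

$$BZ_x=0,\qquad EZ+AZ_x=I,\qquad B^TZ_\lambda+A^TZ=0.$$

It follows that $ZAZ_x=-Z_\lambda^TBZ_x=0$, and so $ZEZ=Z$.

Differentiating $M(t)y=f$ gives $\partial w_i/\partial t_j=Z_{ij}w_j$. On $\mathcal K$ this forces $Z_{ij}=0$ for $i\notin\mathcal I$ and $j\in\mathcal I$. The principal submatrices indexed by $\mathcal I$ therefore satisfy

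$$Z_{\mathcal I}E_{\mathcal I}Z_{\mathcal I}=Z_{\mathcal I}. \tag{4.2}$$

Fix $t_j=t_j^0$ for $j\notin\mathcal I$. Regard $\Phi=(\log|s_i(t)|)_{i\in\mathcal I}$ as a function of the remaining variables. With $V=\mathrm{diag}(w_i)_{i\in\mathcal I}$, its Jacobian is

$$J=V^{-1}Z_{\mathcal I}V-\tfrac12E_{\mathcal I}^{-1}.$$

Thus $JE_{\mathcal I}=\Pi-\frac12I$, where $\Pi=V^{-1}Z_{\mathcal I}E_{\mathcal I}V$ is idempotent by (4.2). Hence $(JE_{\mathcal I})^2=\frac14I$, that is,

$$J^{-1}=4E_{\mathcal I}JE_{\mathcal I}. \tag{4.3}$$

By (4.1), $\|J\|_\infty\le2m/\delta+2/3$ on $\mathcal K$. Since $\delta\le1/52$, (4.3) gives $\|J^{-1}\|_\infty\le13m/\delta$.

*Reaching a floating point vector.* Let $\hat s$ be the componentwise rounding of $s(t^0)$, and put $\xi_i=\log(\hat s_i/s_i(t^0))$ for $i\in\mathcal I$. Then $\|\xi\|_\infty\le1.01u$. Starting from $t^0$, solve the differential equation

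$$\dot t_{\mathcal I}=J(t)^{-1}\xi.$$

Inside $\mathcal K$ its right-hand side is smooth and has $\infty$-norm at most $13.13\,mu/\delta<\delta$. The solution therefore exists and stays in $\mathcal K$ up to time one. Its endpoint $t^1$ satisfies $\Phi(t^1)=\Phi(t^0)+\xi$. No $s_i$ with $i\in\mathcal I$ changes sign in $\mathcal K$, so $s(t^1)=\hat s$. □

**REMARK 4.2** Suppose that the residual is stored with a smaller unit roundoff $u'\ge64u^2$. The example in Corollary 3.2(ii) for $u'$ still has data in $\mathbb F$, so the worst-case backward error is at least $\sqrt{u'}/64$. Conversely, the proof above, with $s$ rounded to unit roundoff $u^2$, gives backward error $O(u)$. In fixed dimensions, doubling the number of bits of the residual is thus necessary and sufficient for such an output to exist, up to an additive constant number of bits.

## 5. Solution of a shifted augmented system

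We now attain the bound for the pair in working precision. Step 1 is the reduction of Mastronardi & Van Dooren (2015). The new ingredients are a shift of $\Sigma$, which commutes with that reduction, and the rule for choosing it. Diagonal shifts are themselves a familiar regularization of augmented systems (see, e.g., Gill *et al.*, 1996).

*Step 1. Orthogonal reduction.* Using Householder transformations, compute

$$BQ_B=[0,\ Y_1],\qquad Q_A^TAQ_B=\begin{bmatrix}Y_2&C_1\\0&C_2\end{bmatrix},\qquad Q_A^Tb=\begin{bmatrix}b_1\\b_2\end{bmatrix}, \tag{5.1}$$

with $Y_1$ and $Y_2$ antitriangular of orders $\ell$ and $k$. The matrix $Q_A$ is built in two stages from the first $k$ columns of $AQ_B$. The first compresses their leading $p$ rows to $k$ rows. The second combines those $k$ rows with the last $q$ rows. Hence

$$Q_A^T\Sigma Q_A=\begin{bmatrix}X_{11}&X\\X^T&W\end{bmatrix},\qquad W=\mathrm{diag}\{I_{p-k},X_{22}\}. \tag{5.2}$$

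Compute these blocks as well, storing the matrix as symmetric. For an admissible problem, $X_{22}$ is negative definite in exact arithmetic. We say that Step 1 *completes* if the computed $Y_1,Y_2$ are nonsingular and the Cholesky factorization of the computed $-X_{22}$ succeeds.

*Step 2. Two shifted solves.* Solve $Y_1x_2=d$ and form $c=b_2-C_2x_2$. For each $\theta\in\{\theta_0,2\theta_0\}$, solve

$$(W-\theta I)z=c,\qquad Y_2x_1=b_1-C_1x_2-Xz, \tag{5.3}$$

using a Cholesky factorization of $\theta I-X_{22}$. Then form

$$\hat x=Q_B\begin{bmatrix}x_1\\x_2\end{bmatrix},\qquad\hat s=D_\theta Q_A\begin{bmatrix}0\\z\end{bmatrix},\qquad D_\theta:=|\Sigma-\theta I|^{1/2}.$$

*Step 3. Selection.* Return the pair with the larger computed value of $\chi(\hat s)$. If $c=0$, return either pair.

After Step 1, the work consists of two Cholesky factorizations of order $q$ and a number of operations quadratic in $m+n$.

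**THEOREM 5.1** There is a constant $K$, depending only on the dimensions, with the following property. Let the data lie in $\mathbb F$, let Step 1 complete, and let $\theta_0$ be a power of two with $Ku\le\theta_0\le1/K$. Then Steps 2 and 3 run to completion in working precision. The returned pair is $O(\theta_0)$-mixed and $O(\theta_0+u/\theta_0)$-exact, with $d$ unperturbed in both cases. In particular, a shift $\theta_0\in[\sqrt u,2\sqrt u)$ gives backward error $O(\sqrt u)$ for small $u$.

*Proof.* Let the blocks in (5.1)–(5.3) denote computed quantities. We use the standard backward error results for substitution, Cholesky factorization and Householder transformations (Higham, 2002, Chapters 8, 10 and 19). They supply exactly orthogonal $Q_A,Q_B$ for which (5.1) holds for $O(u)$-close data and (5.2) holds up to a symmetric error $O(u)$. Applying the stored transformations to a vector agrees with multiplication by $Q_A$ or $Q_B$ to relative accuracy $O(u)$.

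Since Step 1 completes, the eigenvalues of $X_{22}$ are at most $O(u)$. For large $K$, each eigenvalue $\omega_i$ of $W$ therefore satisfies

$$\omega_i=1\quad\text{or}\quad\omega_i\le\theta_0/2, \tag{5.4}$$

and both shifted Cholesky factorizations succeed.

*Mixed stability.* Fix either shift. The computed $z$ satisfies

$$W_\theta z=c,\qquad W_\theta=W-\theta I+\Delta W,\qquad\|\Delta W\|=O(u).$$

We may take $\Delta W$ symmetric, as in Bunch *et al.* (1989). Indeed, if $z\ne0$ and $r=\Delta Wz$, replace it by

$$(rz^T+zr^T)/\|z\|^2-(z^Tr)zz^T/\|z\|^4.$$

The errors in computing $x_2$, $c$ and $x_1$ amount to relative perturbations $O(u)$ of $Y_1,Y_2,C_1,C_2,X,b_1,b_2$. Each of these blocks is used once, so the perturbations are compatible. Those of $Y_1$ and $Y_2$ are entrywise and preserve nonsingularity.

Define $x=Q_B[x_1^T,x_2^T]^T$ and $w=Q_A[0,z^T]^T$ by exact multiplication. We have shown that

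$$B'x=d,\qquad Fw+A'x=b',$$

where $(A',B',b',d)$ is $O(u)$-close to the data and has the form (5.1). Here $F=\Sigma-\theta I+O(u)$ is symmetric, and $Q_A^TFQ_A$ has trailing block $W_\theta$. The first $k$ components of $Q_B^TA'^Tw$ vanish, so $B'^T\lambda+A'^Tw=0$ for some $\lambda$.

Write $D_\theta^{-1}FD_\theta^{-1}=\Sigma+\Delta$, with $\|\Delta\|=O(u)$. Following Lemma A.1 of Mastronardi & Van Dooren (2015), define $T_0=(I+\Sigma\Delta)^{1/2}$ by the binomial series. Then $T_0^T\Sigma=\Sigma T_0$, so $T=T_0D_\theta$ satisfies

$$F=T^T\Sigma T,\qquad T=D_\theta+O(u)=I+O(\theta_0).$$

By (S2), $x$ and $s:=Tw$ belong to the $O(\theta_0)$-close problem $(T^{-T}A',B',T^{-T}b',d)$. Moreover,

$$\|\hat x-x\|=O(u)\|x\|,\qquad\|\hat s-s\|=O(u)\|s\|. \tag{5.5}$$

This problem is admissible. The matrix $F$ has $p$ positive and $q$ negative eigenvalues, while by (5.4) the matrix $W_\theta$ has $p-k$ positive and $q$ negative eigenvalues. The Schur complement $S$ of $W_\theta$ in $Q_A^TFQ_A$ is thus positive definite. In the basis of $\ker B'$ given by the first $k$ columns of $Q_B$, the form $A'^TF^{-1}A'$ has matrix $Y_2'^TS^{-1}Y_2'$, where $Y_2'$ is the perturbed $Y_2$. This matrix is positive definite. Both candidate pairs are therefore $O(\theta_0)$-mixed.

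*The selected residual is not close to isotropic.* Assume $c\ne0$. Put $z_\theta^*=(W-\theta I)^{-1}c$ and $g(\theta)=c^Tz_\theta^*$. By (5.4), $\|(W-\theta I)^{-1}\|\le2/\theta_0$. From $z-z_\theta^*=-(W-\theta I)^{-1}\Delta Wz$ we obtain

$$\|s\|=\bigl(1+O(\theta_0+u/\theta_0)\bigr)\|z_\theta^*\| \tag{5.6}$$

and

$$s^T\Sigma s=z^TW_\theta z=c^Tz=g(\theta)-z_\theta^{*T}\Delta Wz=g(\theta)+O(u)\|z_\theta^*\|^2. \tag{5.7}$$

Let $c_i$ be the coordinates of $c$ in an orthonormal eigenbasis of $W$. By (5.4), each ratio $(\omega_i-2\theta_0)/(\omega_i-\theta_0)$ lies in $[1/3,3]$. Hence

$$g(2\theta_0)-g(\theta_0)=\theta_0\sum_i\frac{c_i^2}{(\omega_i-\theta_0)(\omega_i-2\theta_0)}\ge\frac{\theta_0}3\max\{\|z^*_{\theta_0}\|^2,\|z^*_{2\theta_0}\|^2\}.$$

At least one shift therefore has $|g(\theta)|\ge\theta_0\|z_\theta^*\|^2/6$. For large $K$, (5.6) and (5.7) give $\chi(s)\ge\theta_0/7$ for that shift. For each shift, the computed value of $\chi(\hat s)$ differs from $\chi(s)$ by $O(u)$. The selected shift thus has $\chi(s)\ge\theta_0/8$.

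*Transferring the remaining errors to the data.* By (5.5), Lemma A.2 applies with $\nu=O(u/\theta_0)$. It replaces $s$ by $\hat s$ at the cost of a relative perturbation $O(u/\theta_0)$ of $A$ and $b$. If $c=0$, then $s=\hat s=0$ and this step is not needed.

Finally, (S1) with $D_x=I+(\hat x-x)x^T/\|x\|^2$ and $D_\lambda=I$ replaces $x$ by $\hat x$ at a cost $O(u)$. If $x=0$, then $\hat x=0$ already. Both steps preserve admissibility and $d$. □

**REMARK 5.2** With $\theta=0$, the derivation of (5.5) shows that any output of the unshifted method on $\mathcal P_\gamma$ satisfies hypothesis (a) of Theorem 3.1 with perturbations $O(u)$. Take $\gamma$ to be a sufficiently large fixed multiple of $u$. Then (3.3) bounds the backward error of that pair below by a positive constant independent of $u$. The shift thus improves the worst case from order one to order $\sqrt u$. The price is that the backward error guarantee for $\hat x$ alone also becomes $O(\sqrt u)$.

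**REMARK 5.3** By Lemma A.2 and (S1), a pair within relative distance $O(u)$ of an $O(u)$-exact pair $(x,s)$ has backward error $O(u/\chi(s))$ whenever this quantity is small. If $q=0$, then $\chi\equiv1$. The barrier is therefore absent from ordinary constrained least squares.

## 6. A numerical example

In IEEE double precision, $u=2^{-53}\approx1.1\times10^{-16}$. Take $p=q=n=1$, no constraints, and $\gamma=2^{-26}$. Then (3.1) becomes

$$A=\begin{bmatrix}1\\1-2^{-26}\end{bmatrix},\qquad b=(1+2^{-28})\begin{bmatrix}1\\-1\end{bmatrix}.$$

The solution $x=2^{26}+1/4$ is itself a double precision number, and the condition number of $M$ is about $1.7\times10^8$.

For $\mu=\varphi=2^{-31}$, the right-hand side of (3.3) equals $300\cdot2^{-62}<u$. Hence no vector of two double precision numbers is the signed residual of any real problem with

$$\|\Delta A\|,\ \|\Delta b\|\le2^{-31}\approx4.7\times10^{-10}.$$

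This radius exceeds four million times the unit roundoff.

## 7. Conclusions

For an indefinite signature and constraints that leave at least one degree of freedom, the best worst-case backward error of a floating point solution–residual pair has order $\sqrt u$ in fixed dimensions. The order is the same for normwise, entrywise and diagonal scaling perturbations, and it does not change when the multipliers are included.

Barring breakdown, a shifted antitriangular method attains this order normwise for the pair, together with the optimal trade-off between mixed and backward error. For the full triple and for entrywise perturbations, our upper bound establishes existence only. We have not optimized its dependence on $m$.

## Appendix

### A.1 *Boxes without zeros*

Volume bounds for neighbourhoods of general real varieties are due to Wongkew (1993). The case needed here has a direct proof with an explicit constant.

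**LEMMA A.1** Let $\pi\not\equiv0$ be a real polynomial on $\mathbb R^m$ that is affine in each variable, and let $\rho>0$. In an axis-parallel cube of side $L$, the points $t$ for which $\pi$ has a zero in $t+[-\rho,\rho]^m$ occupy a fraction at most $4m\rho/L$ of the volume.

*Proof.* Put $\mathcal B_j=[-\rho,\rho]^j\times\{0\}^{m-j}$, and let $\mathcal G_j$ be the open set of $t$ for which $\pi$ has no zero in $t+\mathcal B_j$. The complement of $\mathcal G_0$ has measure zero.

Fix a line parallel to the $j$th axis. A point $t$ of this line lies in $\mathcal G_{j-1}$ exactly when $\pi$ is positive throughout $t+\mathcal B_{j-1}$ or negative throughout it. Each alternative is a family of affine inequalities in $t_j$, and so defines an interval, possibly empty.

A point of either interval at distance more than $\rho$ from its endpoints lies in $\mathcal G_j$. Thus $\mathcal G_{j-1}\setminus\mathcal G_j$ meets the line in length at most $4\rho$. By Fubini's theorem it occupies a fraction at most $4\rho/L$ of the cube. Summing over $j$ proves the claim. □

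### A.2 *Moving the residual*

The skew-symmetric matrix in the next proof is the standard solution of a structured mapping problem (see Mackey *et al.*, 2008).

**LEMMA A.2** Let $(A,B,b,d)$ be admissible with solution $(\lambda,s,x)$, where $s\ne0$ and $\chi(s)>0$. Suppose that $\|\hat s-s\|\le\nu\chi(s)\|s\|$ with $\nu\le1/10$. Then there is a matrix $P$ with $\|P-I\|\le7\nu$ such that $(PA,B,Pb,d)$ is admissible, with solution $x$ and signed residual $\hat s$.

*Proof.* We have $|\hat s^T\Sigma\hat s-s^T\Sigma s|\le2.1\nu|s^T\Sigma s|$. Hence $\hat s^T\Sigma\hat s=\alpha^2s^T\Sigma s$ with $\alpha>0$ and $|\alpha^2-1|\le2.1\nu$. The vector $v=\hat s/\alpha$ satisfies $v^T\Sigma v=s^T\Sigma s$ and $\|v-s\|\le3\nu\|s\|$.

The vectors $r_1=v+s$ and $r_2=\Sigma(v-s)$ are therefore orthogonal. The skew-symmetric matrix

$$N=(r_2r_1^T-r_1r_2^T)/\|r_1\|^2$$

satisfies $Nr_1=r_2$ and $\|N\|=\|r_2\|/\|r_1\|\le2\nu$. For the Cayley transform $G=(I-\Sigma N)^{-1}(I+\Sigma N)$ it follows that

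$$G^T\Sigma G=\Sigma,\qquad Gs=v,\qquad\|G-I\|\le5\nu.$$

Put $P=\alpha G^{-T}=\alpha\Sigma G\Sigma$. Then $\|P-I\|\le7\nu$, and $P^T\Sigma P=\alpha^2\Sigma$ gives admissibility. Finally,

$$\Sigma\hat s+PAx=P(\Sigma s+Ax)=Pb,\qquad(PA)^T\hat s=\alpha^2A^Ts=-B^T(\alpha^2\lambda).$$

Thus $(\alpha^2\lambda,\hat s,x)$ solves the new augmented system. □
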